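\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,dsfont}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Id}{\mathds{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\degr}{\succeq_{\operatorname{deg}}}
\newcommand{\etac}{\check\eta_{\tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

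\begin{document}
\title{Reversing the Doeblin order: Expansion coefficients and approximate erasure simulation on subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doeblin coefficients are defined by degrading an erasure channel into a given channel. We ask what can be achieved in the opposite direction. Suppose that a quantum channel with $d$-dimensional input retains at least a fraction $\eta$ of every trace distance. We show that, for each $k\leq d$, there is a $k$-dimensional input subspace on which it can be degraded into the erasure channel with success probability $\eta$, up to diamond distance $84\sqrt{k/d}$. Any fixed accuracy therefore costs only a constant number of qubits. In the worst case over channels, this error is optimal up to a constant factor for all $2\leq k\leq d$. We derive a converse to the reverse Doeblin bound on subspaces of dimension of order $d^{1/5}$. We also show that, among channels with a given input dimension and expansion coefficient, the erasure channel has the smallest quantum, classical and entanglement-assisted capacity up to two bits.
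\end{abstract}

\section{Introduction}

A classical channel satisfies Doeblin's condition when it can be obtained by post-processing the output of an erasure channel with positive erasure probability. Hirche~\cite{hirche2024} took this as the definition of the quantum Doeblin coefficient,
\begin{align}
\alpha(\cN)=\sup\{\epsilon:\cE_\epsilon\degr\cN\},
\end{align}
where $\cE_\epsilon$ erases its input with probability $\epsilon$. The trace distance contraction coefficient of $\cN$ is at most $1-\alpha(\cN)$, and the capacities of $\cN$ are at most those of $\cE_{\alpha(\cN)}$.

The same work considers the expansion coefficient,
\begin{align}
\etac(\cN)=\inf_{\rho\neq\sigma}\frac{\|\cN(\rho)-\cN(\sigma)\|_1}{\|\rho-\sigma\|_1}. \label{Eq:expansion}
\end{align}
The obvious way to bound it from below would be to reverse the order and degrade $\cN$ into an erasure channel. This idea is mentioned in~\cite{hirche2024} and set aside, since such a degrading map can rarely be found. The reverse Doeblin coefficient $\check\alpha$ is defined there with the depolarizing channel as the target instead, and it satisfies $\etac(\cN)\geq1-\check\alpha(\cN)$.

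Here we return to the discarded idea and ask about its converse. \textit{If a channel retains a fraction $\eta$ of every trace distance, does it contain an erasure channel that succeeds with probability $\eta$?} The assumption concerns binary tests, each tailored to a known pair of states, and involves no entanglement. The conclusion asks for one decoder that works on all states, preserves entanglement and announces when it has failed.

We will see that the answer is yes, provided that we tolerate a small error and give up a constant number of qubits. For input dimension $d$ and any $k\leq d$, we construct a subspace $S$ of dimension $k$ and a channel $\cD$ with
\begin{align}
\frac12\big\|\cD\circ\cN|_S-\cE_{1-\etac(\cN)}\big\|_\diamond\leq84\sqrt{k/d}. \label{Eq:intro-main}
\end{align}
The output dimension is arbitrary and $\etac(\cN)$ need not be close to one. The constant is not optimized, so this is a statement about large systems: error $\delta$ costs $\lceil2\log(1/\delta)\rceil+13$ of the input qubits. Up to the constant, the bound is the best possible one in terms of $k$ and $d$, for all $2\leq k\leq d$.

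We give three applications. First, on the subspace $S$ the expansion bound survives the addition of any reference system, up to a loss of order $\sqrt{k/d}$. Second, $1-\check\alpha$ can be smaller than $\etac$ by a factor of order $d^2$, but on a suitable subspace of dimension of order $d^{1/5}$ it reaches $\etac(\cN)$ up to any fixed accuracy. Third, the capacity upper bounds of~\cite{hirche2024} have counterparts from below. For example, the quantum capacity obeys
\begin{align}
Q(\cN)\geq(2\etac(\cN)-1)\log d-2,
\end{align}
and the erasure channel shows that the coefficient of $\log d$ is optimal when $\etac\geq\frac12$.

Earlier work on $\etac$ has extended the reverse Doeblin bound to reference systems~\cite{george2025}, introduced conditional versions~\cite{hirche2026} and refined the coefficient into a sequence of expansion values~\cite{ibarrondo2026}. For many other divergences the expansion coefficient vanishes on large classes of channels~\cite{belzig2024,iyer2025}. Concerning decoders, it is known that exact preservation of the trace norm implies exact reversibility~\cite{blume2008,ticozzi2010}. Approximate preservation of distances between pure states corresponds to the weaker task of quantum identification~\cite{hayden2012}.

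The closest results come from decoupling and uncloneable encryption. The decoupling theorem~\cite{dupuis2014} and the operational meaning of the min-entropy~\cite{konig2009} yield a decoder with entanglement fidelity of order $\etac(\cN)^2$, without an erasure flag. A related use of decoupling is made in~\cite{bhattacharyya2026a}. The recent security proofs for the uncloneable bit~\cite{bhattacharyya2026b,ananth2026} imply that the expansion coefficients of two receivers of a broadcast channel on many qubits sum to at most $1+o(1)$, as they would for erasure channels. The proof in~\cite{bhattacharyya2026b} does so by decomposing states along locally maximally entangled vectors. These works bound guessing probabilities. To our knowledge, a flagged decoder with success probability $\etac(\cN)$ was not known. There are also commutative precedents. Dor~\cite{dor1975} showed that unit vectors in $L_1$ with $\|\sum_ia_if_i\|_1\geq\eta\sum_i|a_i|$ carry mass at least $\eta^2$ on disjoint sets, and improving an operator by keeping a fixed proportion of the coordinates is the theme of restricted invertibility~\cite{bourgain1987}.

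Section~\ref{Sec:background} fixes the notation. In Section~\ref{Sec:main} we prove Equation~\eqref{Eq:intro-main}, discuss examples and show optimality. The applications follow in Section~\ref{Sec:applications} and some open problems in Section~\ref{Sec:conclusions}.

\section{Background and definitions}\label{Sec:background}

All spaces are finite dimensional and logarithms are to base two. Throughout, $\cN$ is a quantum channel from $A$ to $B$ and $d=\dim A\geq2$. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert-Schmidt and operator norms, and $\|\cdot\|_\diamond$ for the diamond norm. Tensor factors on which an operator acts as the identity are usually suppressed. The Choi state is $J(\cN)=(\id_R\otimes\cN)(\Phi)$ with $\Phi$ maximally entangled, so that
\begin{align}
\tr[(X^T\otimes M)J(\cN)]=\frac1d\tr[M\cN(X)]. \label{Eq:Choi}
\end{align}
The erasure and depolarizing channels on $A$ are
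\begin{align}
\cE_\epsilon(X)=(1-\epsilon)X+\epsilon\tr(X)\ket e\bra e,\qquad
\cD_p(X)=(1-p)X+p\tr(X)\frac{\Id}{d},
\end{align}
where the flag $\ket e$ is orthogonal to $A$. We use the same symbols for these channels on other spaces. We write $\cM\degr\cN$ if $\cN=\cD\circ\cM$ for some channel $\cD$. The reverse Doeblin coefficient of~\cite{hirche2024} is
\begin{align}
\check\alpha(\cN)=\inf\{p:\cN\degr\cD_p\}\in[0,1].
\end{align}
The contraction coefficient $\eta_{\tr}(\cN)$ is given by Equation~\eqref{Eq:expansion} with a supremum.

For a subspace $S\subseteq A$, let $\cN|_S$ be the restriction of $\cN$ to operators on $S$. Our question concerns the quantity
\begin{align}
\delta_k(\cN,\eta):=\min_{\dim S=k}\;\min_{\cD}\;\frac12\big\|\cD\circ\cN|_S-\cE_{1-\eta}\big\|_\diamond,
\end{align}
where $\cE_{1-\eta}$ acts on $S$ and $\cD$ ranges over channels from $B$ to $S\oplus\CC\ket e$.

The proof will only use the trace distances of typical pairs of states. For an integer $1\leq m\leq d/2$, let $X_m$ be the diagonal operator whose first $m$ entries are $1$, whose last $m$ entries are $-1$ and whose other entries are zero. Define
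\begin{align}
\bar\eta_m(\cN):=\frac1{2m}\,\EE\,\big\|\cN(UX_mU^\dagger)\big\|_1,
\end{align}
where $U$ is a Haar random unitary. This is the mean output trace distance of the maximally mixed states on two random orthogonal subspaces of dimension $m$. Averages of this kind are studied in~\cite{ibarrondo2025}. By definition,
\begin{align}
\etac(\cN)\leq\bar\eta_m(\cN)\leq\eta_{\tr}(\cN). \label{Eq:range}
\end{align}

\section{Degrading into the erasure channel}\label{Sec:main}

The following is our main result.
\begin{theorem}\label{Thm:main}
Let $1\leq k\leq d$, $1\leq m\leq d/2$ and $0\leq\eta\leq\bar\eta_m(\cN)$. Then
\begin{align}
\delta_k(\cN,\eta)\leq84\sqrt{\frac{k}{3m}}. \label{Eq:main-m}
\end{align}
In particular,
\begin{align}
\delta_k(\cN,\etac(\cN))\leq84\sqrt{\frac kd}. \label{Eq:main-d}
\end{align}
\end{theorem}
The second bound follows from the first by Equation~\eqref{Eq:range} and the choice $m=\lfloor d/2\rfloor\geq d/3$. To prove the first, we collect the optimal binary tests into one observable on the Choi state. We then build the decoder from the eigenvectors of that observable.

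\subsection{From binary tests to one observable}

The operator in the next lemma is the key-averaged correlation operator familiar from monogamy-of-entanglement games and uncloneable encryption, compare~\cite{bhattacharyya2026a,ananth2026}. For the rest of the paper we set
\begin{align}
r:=2m(1-d^{-2}),\qquad\text{so that}\qquad\tfrac32m\leq r\leq d. \label{Eq:r}
\end{align}

\begin{lemma}\label{Lem:G}
There is a hermitian operator $G$ on $R\otimes B$ with
\begin{align}
\tr[GJ(\cN)]=\bar\eta_m(\cN),\qquad\|G\|\leq1,\qquad\tr_RG^2\leq\frac1r\Id_B.
\end{align}
\end{lemma}
\begin{proof}
Let $Z=\frac d{2m}UX_mU^\dagger$ with $U$ Haar random, let $M_Z=\operatorname{sgn}\cN(Z)$ and define
\begin{align}
G=\EE[Z^T\otimes M_Z].
\end{align}
The first claim follows from Equation~\eqref{Eq:Choi}. The second follows from $\pm Z^T\otimes M_Z\leq|Z|^T\otimes\Id$ and $\EE|Z|=\Id$.

For the third, let $\{F_a\}$ be an orthonormal basis of the traceless hermitian operators. Unitary conjugation acts irreducibly on this space, hence the covariance of $Z$ is a multiple of the identity. The multiple is $\tr Z^2/(d^2-1)=1/r$. The real random variables $z_a=\sqrt r\tr(ZF_a)$ are therefore orthonormal, and $G=r^{-1/2}\sum_aF_a^T\otimes\EE[z_aM_Z]$. For a unit vector $\xi\in B$ we get
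\begin{align}
\bra\xi\tr_RG^2\ket\xi=\frac1r\sum_a\big\|\EE[z_aM_Z\xi]\big\|^2\leq\frac1r\EE\|M_Z\xi\|^2\leq\frac1r,
\end{align}
where the first inequality is Bessel's and the second holds because $\|M_Z\|\leq1$.
\end{proof}

The last property says that $G^2$, suitably scaled, defines a trace non-increasing decoder. That decoder guarantees a fidelity of order $\eta^2$. To reach $\eta$ we will weight the eigenvectors of $G$ by their eigenvalues instead of the squares. The resulting map need not be trace non-increasing, but it nearly is once its output is projected onto a random subspace.

\subsection{Construction of the code}

We need the standard second moment estimate behind decoupling, see e.g.~\cite{dupuis2014}. For an operator $M:A\otimes K\to A\otimes K'$, let $\langle M\rangle=\frac1d\tr_AM$, which maps $K$ to $K'$.

\begin{lemma}\label{Lem:moment}
Let $n\leq d$ and let $U:\CC^n\to A$ be a Haar random isometry. Then
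\begin{align}
\EE\big\|U^\dagger MU-\Id_n\otimes\langle M\rangle\big\|_2^2\leq\frac{n^2}{d^2}\|M\|_2^2.
\end{align}
\end{lemma}
\begin{proof}
Both sides are sums over the blocks of $M$ in bases of $K$ and $K'$, so we may take $K=K'=\CC$. Subtracting $\langle M\rangle\Id$ from $M$ leaves the left side unchanged and does not increase the right side, so we may also take $\tr M=0$. Let $\Pi=UU^\dagger$. By invariance, $\EE[\Pi\otimes\Pi]=a\Id+b\mathbb F$ with $\mathbb F$ the swap, where $ad^2+bd=n^2$ and $ad+bd^2=n$. Hence
\begin{align}
\EE\|U^\dagger MU\|_2^2=\EE\tr[\Pi M\Pi M^\dagger]=a\|M\|_2^2=\frac{n(nd-1)}{d(d^2-1)}\|M\|_2^2. \label{Eq:moment-exact}
\end{align}
The prefactor is at most $n^2/d^2$ because $n\leq d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Set $n=2k$ and $\theta=\sqrt{n/r}$. We show that $\delta_k(\cN,\eta)\leq42\theta$, which gives Equation~\eqref{Eq:main-m} by Equation~\eqref{Eq:r}. We may assume $\theta<1$, and then $n\leq d$. We may also assume $\eta>\theta$, because the decoder that always erases has error $\eta$.

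\textit{Step 1: An unnormalized decoder.} Take $G$ from Lemma~\ref{Lem:G}. Let $g_j$ be those eigenvalues of $G$ that exceed $\theta$, listed with multiplicity. There is at least one, since $\eta>\theta$. Write corresponding orthonormal eigenvectors as $\ket{t_j}=\sum_i\ket i\otimes T_j\ket i$ with $T_j:A\to B$. Then
\begin{align}
\tr T_j^\dagger T_{j'}=\delta_{jj'},\qquad\sum_jg_j^2\,T_jT_j^\dagger\leq\tr_RG^2\leq\frac1r\Id. \label{Eq:T}
\end{align}
Let $F$ be a space with orthonormal basis $\{\ket j\}$. Define $W:B\to A\otimes F$ and two operators on $F$ by
\begin{align}
W=\sum_j\sqrt{dg_j}\;T_j^\dagger\otimes\ket j,\qquad\Gamma=\sum_jg_j\ket j\bra j,\qquad\Omega=(1+\theta)\Id-\Gamma.
\end{align}
Note that $\theta\Id\leq\Omega\leq\Id$. The first part of Equation~\eqref{Eq:T} gives $\langle WW^\dagger\rangle=\Gamma$. The second part gives
\begin{align}
W^\dagger W\leq W^\dagger\Omega^{-1}W=d\sum_j\frac{g_j^2\,T_jT_j^\dagger}{g_j(1+\theta-g_j)}\leq\frac d{r\theta}\Id, \label{Eq:W}
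\end{align}
where we used that $g(1+\theta-g)-\theta=(g-\theta)(1-g)\geq0$ for $\theta\leq g\leq1$.

Let $K_l$ be Kraus operators of $\cN$ and let $V=\sum_lK_l\otimes\ket l$ be the associated isometry from $A$ to $B\otimes E$. Then $v:=\langle WV\rangle$ is a vector in $F\otimes E$ with entries $\sqrt{g_j/d}\,\tr T_j^\dagger K_l$. Therefore
\begin{align}
q:=\|v\|^2=\sum_jg_j\bra{t_j}J(\cN)\ket{t_j}\in[\eta-\theta,1], \label{Eq:q}
\end{align}
because the omitted eigenvalues contribute at most $\theta$ to $\tr[GJ(\cN)]$. We denote by $\iota$ the map $\xi\mapsto\xi\otimes v$, both on $A$ and on $\CC^n$. It describes perfect transmission with probability $q$. On $A$, we have
\begin{align}
\|W^\dagger\iota\|_2^2=d\,\bra v\Gamma\ket v\leq d. \label{Eq:Wiota}
\end{align}

\textit{Step 2: A random subspace.} Let $U:\CC^n\to A$ be a Haar random isometry and define the fluctuations $\Delta$ and $\Xi$ by
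\begin{align}
U^\dagger WVU=\iota+\Delta,\qquad U^\dagger WW^\dagger U=\Gamma+\Xi.
\end{align}
Here $\Delta$ maps $\CC^n$ to $\CC^n\otimes F\otimes E$, and $\Xi$ is hermitian on $\CC^n\otimes F$. By Equations~\eqref{Eq:W} and~\eqref{Eq:Wiota},
\begin{align}
\|WV\|_2^2\leq\frac{d^2}{r\theta},\qquad\|\Omega^{-1/2}WW^\dagger\iota\|_2^2\leq\frac{d^2}{r\theta},\qquad\|\iota^\dagger WV\|_2^2\leq d.
\end{align}
We apply Lemma~\ref{Lem:moment} to these three operators. Since $n/r=\theta^2$ and $r\leq d$, this yields
\begin{align}
\EE\|\Delta\|_2^2\leq n\theta,\qquad\EE\|\Omega^{-1/2}\Xi\iota\|_2^2\leq n\theta,\qquad\EE\|\iota^\dagger\Delta\|_2^2\leq n\theta^2. \label{Eq:fluct}
\end{align}

\textit{Step 3: Normalization.} We now turn $U^\dagger W$ into a contraction, at a cost that is quadratic in $\Xi$. This step takes the place that the Hayashi-Nagaoka inequality~\cite{hayashi2003} has in coding for classical messages. On $\CC^n\otimes F$, define
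\begin{align}
\Sigma=(1+\theta)\Id+\tfrac14\Xi\,\Omega^{-1}\Xi.
\end{align}
Completing the square gives
\begin{align}
\Sigma-U^\dagger WW^\dagger U=\Omega-\Xi+\tfrac14\Xi\,\Omega^{-1}\Xi=(\Omega-\tfrac12\Xi)\,\Omega^{-1}(\Omega-\tfrac12\Xi)\geq0.
\end{align}
Hence $\widetilde W:=\Sigma^{-1/2}U^\dagger W$ is a contraction. Let $L=\Id-\Sigma^{-1/2}$. Since $\Sigma\geq\Id$, we have $0\leq L^2\leq L\leq\frac12(\Sigma-\Id)$, and Equation~\eqref{Eq:fluct} implies
\begin{align}
\EE\tr[\iota^\dagger L\iota]\leq\tfrac12n\theta+\tfrac18\EE\|\Omega^{-1/2}\Xi\iota\|_2^2\leq n\theta. \label{Eq:L}
\end{align}
Encoding, transmission and decoding together are described by
\begin{align}
\widetilde WVU=\iota+Y,\qquad Y:=-L\iota+(\Id-L)\Delta. \label{Eq:Y}
\end{align}

\textit{Step 4: Expurgation.} Consider the positive semidefinite operator
\begin{align}
H=\Delta^\dagger\Delta+\iota^\dagger L\iota+\theta^{-1}\Delta^\dagger\iota\iota^\dagger\Delta
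\end{align}
on $\CC^n$. By Equations~\eqref{Eq:fluct} and~\eqref{Eq:L}, we can fix $U$ such that $\tr H\leq3n\theta=6k\theta$. Let $P$ project onto the span of $k$ orthonormal eigenvectors belonging to the $k$ smallest of the $2k$ eigenvalues of $H$. Then $\|PHP\|\leq6\theta$, and so
\begin{align}
\|\Delta P\|^2\leq6\theta,\qquad\|L\iota P\|^2\leq\|P\iota^\dagger L\iota P\|\leq6\theta,\qquad\|\iota^\dagger\Delta P\|\leq\sqrt6\,\theta.
\end{align}
From Equation~\eqref{Eq:Y} we have $Y^\dagger Y\leq2\iota^\dagger L^2\iota+2\Delta^\dagger\Delta\leq2H$ and $\iota^\dagger Y=-\iota^\dagger L\iota+\iota^\dagger\Delta-\iota^\dagger L\Delta$. With $Y_0:=P\iota^\dagger YP$, it follows that
\begin{align}
\|YP\|^2\leq12\theta,\qquad\|Y_0\|\leq(6+\sqrt6+6)\theta\leq\tfrac{29}2\theta. \label{Eq:Y-bounds}
\end{align}

\textit{Step 5: The degrading channel.} Let $S$ be the range of $UP$, which we identify with the range of $P$. The map
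\begin{align}
\cQ(\sigma)=\tr_F[P\widetilde W\sigma\widetilde W^\dagger P]
\end{align}
is completely positive and trace non-increasing. By Equation~\eqref{Eq:Y}, the composition $\cT=\cQ\circ\cN|_S$ acts as
\begin{align}
\cT(\rho)=q\rho+Y_0\rho+\rho Y_0^\dagger+\tr_{FE}[PY\rho Y^\dagger P].
\end{align}
Equation~\eqref{Eq:Y-bounds} then gives $\|\cT-q\id\|_\diamond\leq2\|Y_0\|+\|YP\|^2\leq41\theta$. Let $s=\min\{1,\eta/q\}$ and $\Lambda=s\cT-\eta\id$. By Equation~\eqref{Eq:q} we have $|sq-\eta|\leq\theta$, hence $\|\Lambda\|_\diamond\leq42\theta$. Finally, define the channel
\begin{align}
\cD(\sigma)=s\cQ(\sigma)+\big(\tr\sigma-s\tr\cQ(\sigma)\big)\ket e\bra e.
\end{align}
Then $\cD\circ\cN|_S-\cE_{1-\eta}=\Lambda-\tr[\Lambda(\cdot)]\,\ket e\bra e$. This map has diamond norm at most $2\|\Lambda\|_\diamond\leq84\theta$, which completes the proof.
\end{proof}

Only second moments of the Haar measure were used. Any unitary $2$-design can therefore take its place, both in the definition of $\bar\eta_m$ and in the choice of the subspace.

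\subsection{Examples}\label{Sec:examples}

The depolarizing channel with $0<p<1$, for which $\etac(\cD_p)=\eta_{\tr}(\cD_p)=1-p$, shows why a subspace is needed. Consider a decoder on the full space with error $\delta$ relative to $\cE_p$, and let $\cQ$ be its compression to the non-erased outputs. On the input $\Phi$, no erasure is reported with probability $w=\tr\cQ(\Id/d)$, so $w\geq1-p-\delta$. The corresponding part of the output dominates $p\,\frac{\Id}{d}\otimes\cQ(\Id/d)$, which has weight $pw(1-d^{-2})$ orthogonal to $\Phi$. Hence $\delta\geq\frac34p(1-p-\delta)$, and in every dimension
\begin{align}
\delta_d(\cD_p,1-p)\geq\tfrac37\,p(1-p).
\end{align}
On a subspace $S$, in contrast, the decoder can report an erasure whenever the output has left $S$. The noise goes unnoticed with probability $pk/d$, so
\begin{align}
\delta_k(\cD_p,1-p)\leq pk/d.
\end{align}

Next, let $d$ be even, let $Z=X_{d/2}$ and consider the dephasing channel
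\begin{align}
\cM_\epsilon(X)=(1-\epsilon)X+\epsilon ZXZ,\qquad0<\epsilon<\tfrac12.
\end{align}
The triangle inequality gives $\etac(\cM_\epsilon)\geq1-2\epsilon$, and equality is attained by operators that anticommute with $Z$. The inverse map is
\begin{align}
\cM_\epsilon^{-1}(X)=\frac{(1-\epsilon)X-\epsilon ZXZ}{1-2\epsilon}.
\end{align}
It is not completely positive, so $\cM_\epsilon\degr\cE_{1-\eta}$ holds only for $\eta=0$. A depolarizing target helps very little. The only possible degrading map is $\cD_p\circ\cM_\epsilon^{-1}$, and the expectation of its Choi operator in the state $(\Id\otimes Z)\Phi(\Id\otimes Z)$ is $\frac p{d^2}-\frac{(1-p)\epsilon}{1-2\epsilon}$. This must be non-negative, whence
\begin{align}
1-\check\alpha(\cM_\epsilon)\leq\frac1{\epsilon d^2}. \label{Eq:gap}
\end{align}
On the full space, the reverse Doeblin bound thus has no dimension-independent converse.

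\subsection{Optimality}

The success probability in Equation~\eqref{Eq:main-d} cannot be replaced by a larger function of $\etac$. Indeed, testing a code on two orthogonal states shows that for $k\geq2$,
\begin{align}
\delta_k(\cN,\eta)\geq\tfrac12\big(\eta-\eta_{\tr}(\cN)\big),
\end{align}
and erasure channels have $\eta_{\tr}=\etac$ in every dimension.

The depolarizing channel might suggest that the error is always of order $k/d$. However, the square root is necessary. The example is a channel that projects onto a random subspace and reveals which one was used. For subspaces of dimension one this is the uniform measurement, whose effect on the trace distance was determined in~\cite{matthews2009}.

\begin{lemma}\label{Lem:projection}
There is an absolute constant $c>0$ such that, for all $1\leq l\leq d$, some channel $\cN$ with input dimension $d$ has Kraus operators of rank at most $l$ and satisfies $\etac(\cN)\geq c\sqrt{l/d}$.
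\end{lemma}
\begin{proof}
See Appendix~\ref{App:projection}.
\end{proof}

\begin{proposition}\label{Prop:optimal}
There is an absolute constant $c'>0$ such that, for all $2\leq k\leq d$,
\begin{align}
c'\sqrt{\frac kd}\leq\sup_\cN\,\delta_k(\cN,\etac(\cN))\leq84\sqrt{\frac kd},
\end{align}
where the supremum is over channels with input dimension $d$. The lower bound also holds if arbitrary encoding channels are allowed in place of subspaces.
\end{proposition}
\begin{proof}
The upper bound is Theorem~\ref{Thm:main}. For the lower bound, take $\cN$ from Lemma~\ref{Lem:projection} with $l=\lfloor k/2\rfloor\geq k/3$ and let $\eta=\etac(\cN)$. For any encoder $\cC$ and decoder $\cD$, the channel $\cF=\cD\circ\cN\circ\cC$ from $\CC^k$ to $\CC^k\oplus\CC\ket e$ has Kraus operators $K_i$ of rank at most $l$. Let $\Pi$ project onto $\CC^k$. As in the usual Schmidt number witness~\cite{terhal2000},
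\begin{align}
\tr[\Phi J(\cF)]=\frac1{k^2}\sum_i|\tr\Pi K_i|^2\leq\frac l{k^2}\sum_i\|\Pi K_i\|_2^2\leq\frac12\tr[\Pi J(\cF)],
\end{align}
where the first inequality is Cauchy-Schwarz for the singular values. The test $\Phi+\frac12(\Id-\Pi)$ therefore accepts $J(\cF)$ with probability at most $\frac12$, while it accepts $J(\cE_{1-\eta})$ with probability $\frac12+\frac\eta2$. Hence
\begin{align}
\tfrac12\|\cF-\cE_{1-\eta}\|_\diamond\geq\frac\eta2\geq\frac c2\sqrt{\frac k{3d}},
\end{align}
as claimed.
\end{proof}

\section{Applications and Extensions}\label{Sec:applications}

\subsection{Reference systems}

The complete expansion coefficient of~\cite{george2025} allows inputs that are entangled with a reference. Theorem~\ref{Thm:main} shows that, on a large subspace, it is bounded from below in terms of the ordinary coefficient.

\begin{corollary}\label{Cor:complete}
For every $k\leq d$ there is a subspace $S$ of dimension $k$ such that, for every reference system $R$ and every hermitian operator $X$ on $R\otimes S$,
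\begin{align}
\|(\id_R\otimes\cN)(X)\|_1\geq\Big(\etac(\cN)-168\sqrt{k/d}\Big)\|X\|_1.
\end{align}
\end{corollary}
\begin{proof}
Let $S$ and $\cD$ attain $\delta=\delta_k(\cN,\eta)$. Then
\begin{align}
\|(\id\otimes\cN)(X)\|_1\geq\|(\id\otimes\cE_{1-\eta})(X)\|_1-2\delta\|X\|_1\geq(\eta-2\delta)\|X\|_1, \label{Eq:easy}
\end{align}
where the first inequality is data processing under $\cD$ followed by the triangle inequality, and the second drops the erased part. Now take $\eta=\etac(\cN)$.
\end{proof}

Equation~\eqref{Eq:easy} holds for any $\eta$, and Theorem~\ref{Thm:main} can be applied to any restriction of $\cN$. Together they say that two coding problems are equivalent: finding a subspace on which a fraction $\eta$ of all trace distances is retained, and finding one on which $\cE_{1-\eta}$ can be simulated. Passing between them costs an error $O(\delta)$ and at most $2\log(1/\delta)+O(1)$ qubits.

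\subsection{A converse for reverse Doeblin coefficients}

The coefficient $\check\alpha$ requires exact degradation. Since the depolarizing channel has a Choi state of full rank, a small simulation error can be removed by adding slightly more noise. This gives the following, which should be compared with Equation~\eqref{Eq:gap}.

\begin{corollary}\label{Cor:reverse}
For every $2\leq k\leq d$ there is a subspace $S$ of dimension $k$ with
\begin{align}
1-\check\alpha(\cN|_S)\geq\etac(\cN)-672\sqrt{k^5/d}.
\end{align}
\end{corollary}
\begin{proof}
Let $\eta=\etac(\cN)$ and $\delta=84\sqrt{k/d}$. The claim is $1-\check\alpha(\cN|_S)\geq\eta-8k^2\delta$, so we may assume that $\eta>8k^2\delta$. Set $t=8k^2\delta/\eta<1$. Take $S$ and $\cD$ from Theorem~\ref{Thm:main} and replace the erasure flag by the maximally mixed state on $S$. This degrades $\cN|_S$ into a channel on $S$ of the form
\begin{align}
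\cF=\cD_{1-\eta}+\Lambda,\qquad\|\Lambda\|_\diamond\leq2\delta.
\end{align}
The map $\cD_{1-\eta}^{-1}=\eta^{-1}(\id-(1-\eta)\cD_1)$ has diamond norm at most $2/\eta$, and $4\delta/\eta\leq\frac12$. By the Neumann series, $\cF$ is invertible with $\|\cF^{-1}\|_\diamond\leq4/\eta$. Define the trace preserving and hermiticity preserving map
\begin{align}
\cK=\cD_t\circ\cD_{1-\eta}\circ\cF^{-1}=\cD_t-\cD_t\circ\Lambda\circ\cF^{-1}.
\end{align}
The last term has diamond norm at most $8\delta/\eta=t/k^2$, which also bounds the operator norm of its Choi operator. Since $J(\cD_t)\geq t\Id/k^2$, the map $\cK$ is a channel. Finally, $\cK\circ\cF=\cD_p$ with $1-p=(1-t)\eta=\eta-8k^2\delta$.
\end{proof}

\subsection{Bounds on capacities}

Let $Q$, $C$, $C_E$ and $Q_2$ denote the quantum, classical, entanglement-assisted classical and two-way assisted quantum capacities. For $\cE_{1-\eta}$ in dimension $d$ they are~\cite{bennett1997,wilde2017}
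\begin{align}
Q=\max\{0,2\eta-1\}\log d,\qquad C=Q_2=\eta\log d,\qquad C_E=2\eta\log d.
\end{align}
No channel with the same input dimension and expansion coefficient does much worse. To show this, we use four standard achievability results, see~\cite{wilde2017,devetak2005}. If $I(R:B)$ is the mutual information of the Choi state, then $C_E\geq I(R:B)$ and $Q\geq I(R:B)-\log d$. The classical capacity is at least the Holevo information of any input ensemble. The distillable entanglement of a state is at least its coherent information.

\begin{proposition}\label{Prop:capacities}
Let $\eta=\etac(\cN)$. Then
\begin{align}
C_E(\cN)&\geq2\eta\log d-2,\\
Q(\cN)&\geq(2\eta-1)\log d-2,\\
C(\cN)&\geq\eta\log d-2,\\
Q_2(\cN)&\geq\eta\log d-2\log\log d-O(1),
\end{align}
where the last constant is absolute.
\end{proposition}
\begin{proof}
For the first three bounds it is better to use the observable of Lemma~\ref{Lem:G} directly. Suppose that $\omega,\tau$ are states, that $s>1$, and that a hermitian $G$ satisfies
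\begin{align}
\|G\|\leq1,\qquad\tr G\omega\geq\eta,\qquad\tr G^2\tau\leq(s-1)^{-2}. \label{Eq:cap-cond}
\end{align}
Let $M=(\Id+(s-1)|G|)^2$. Since $s^g\leq1+(s-1)g$ on $[0,1]$, we have $\log M\geq2G\log s$. By Cauchy-Schwarz, $\tr M\tau\leq4$. Hence the relative entropy obeys
\begin{align}
D(\omega\|\tau)\geq\tr[\omega\log M]-\log\tr M\tau\geq2\eta\log s-2, \label{Eq:cap-D}
\end{align}
where the first inequality follows by measuring in an eigenbasis of $M$ and applying Jensen's inequality.

Now let $m=\lfloor d/2\rfloor$, let $\omega=J(\cN)$ and let $\tau$ be the product of its marginals. The operator from Lemma~\ref{Lem:G} has $\tr G^2\tau\leq\frac1{dr}\leq(d-1)^{-2}$. We can therefore take $s=d$, which gives $I(R:B)\geq2\eta\log d-2$ and the first two bounds.

For the third, let $\omega=\frac1d\sum_i\ket i\bra i\otimes\cN(\ket i\bra i)$ and let $\tau$ again be the product of its marginals. Repeat the proof of Lemma~\ref{Lem:G} with $U$ a uniformly random permutation matrix. As before, $\|G\|\leq1$ and $\tr G\omega\geq\eta$. Permutations act irreducibly on the $(d-1)$-dimensional space of traceless real diagonal matrices, so $1/r$ is replaced by $\tr Z^2/(d-1)$. This gives
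\begin{align}
\tr G^2\tau\leq\frac d{2m(d-1)}\leq\frac d{(d-1)^2}\leq(\sqrt d-1)^{-2}.
\end{align}
Equation~\eqref{Eq:cap-D} with $s=\sqrt d$ then bounds the Holevo information.

For the last bound, send half of a maximally entangled state of rank $k$ through the code of Theorem~\ref{Thm:main}, with error $\delta=84\sqrt{k/d}$. The receiver announces the erasures. Let $w$ be the probability of no erasure and $f$ the overlap with $\Phi$ in that event. Then $wf\geq\eta-\delta$ and $w(1-f)\leq\delta$. After twirling, the surviving states are isotropic and have coherent information at least $(2f-1)\log k-1$. Hence
\begin{align}
Q_2(\cN)\geq w(2f-1)\log k-1\geq(\eta-2\delta)\log k-1.
\end{align}
For $k=\lceil d/\log^2d\rceil$ the product $\delta\log k$ is bounded by an absolute constant, and the claim follows.
\end{proof}

In particular, every channel with zero quantum capacity has $\etac(\cN)\leq\frac12+\frac1{\log d}$. The erasure channel $\cE_{1/2}$ shows that $\frac12$ cannot be lowered.

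\section{Conclusions}\label{Sec:conclusions}

We have shown that the order in the definition of the Doeblin coefficient can be reversed approximately on a subspace. A channel $\cN$ is a degraded version of the erasure channel with success probability $1-\alpha(\cN)$. On a suitable $k$-dimensional subspace, it can in turn be degraded into the erasure channel with success probability $\etac(\cN)$, and the worst-case error is of order exactly $\sqrt{k/d}$. This gives the expansion coefficient a meaning in terms of quantum communication, and it leads to capacity bounds whose leading coefficients are optimal.

Two quantitative questions remain. The first concerns exact degradation. Corollary~\ref{Cor:reverse} uses subspaces of dimension of order $d^{1/5}$, and we have no reason to expect this exponent to be optimal. We do not know whether a dimension proportional to $d$ is possible. The second is whether the $\log\log d$ term in the bound on $Q_2$ is needed, given that the other three capacities lose only two bits.

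\appendices
\section{Proof of Lemma~\ref{Lem:projection}}\label{App:projection}

\begin{proof}
Let $U:\CC^l\to A$ be a Haar random isometry and define
\begin{align}
f(X)=\frac dl\,\EE\|U^\dagger XU\|_1.
\end{align}
This is a seminorm that is invariant under unitary conjugation. We first bound it from below on traceless hermitian operators and then approximate it by a channel with finite output. In the following, $m=\lfloor d/2\rfloor$ and $c_0,c_1,c_2$ are positive absolute constants.

We begin by reducing the problem to the operator $X_m$. Let $X$ be traceless and diagonal, with entries $x_1\geq\dots\geq x_d$, and let $X'$ have the same entries in reverse order. Averaging $X-X'$ over the permutations of the first $m$ positions and of the last $m$ positions gives $tX_m$, where
\begin{align}
t=\frac1m\sum_{i=1}^m(x_i-x_{d+1-i})=\frac1m\sum_{i=1}^d|x_i-x_{m+1}|.
\end{align}
Since $X$ is traceless, $d|x_{m+1}|\leq mt$. Therefore $\|X\|_1\leq mt+d|x_{m+1}|\leq2mt\leq dt$. By convexity and invariance,
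\begin{align}
f(X)\geq\frac12f(X-X')\geq\frac t2f(X_m)\geq\frac{\|X\|_1}{2d}f(X_m). \label{Eq:reduce}
\end{align}

Next, let $M=U^\dagger X_mU$. Equation~\eqref{Eq:moment-exact} and $\|X_m\|_2^2\geq d-1$ give
\begin{align}
\EE\tr M^2\geq\frac{l^2(d-1)}{d(d+1)}\geq\frac{l^2}{3d}.
\end{align}
For a fixed unit vector $\xi\in\CC^l$, the number $\bra\xi M\ket\xi$ is a $2$-Lipschitz function of the uniformly distributed unit vector $U\xi$, with mean zero. By L\'evy's lemma~\cite{aubrun2017}, its modulus exceeds $u$ with probability at most $2e^{-c_0du^2}$. The unit sphere of $\CC^l$ has a $\frac14$-net with at most $9^{2l}$ points, and $\|M\|$ is at most twice the maximum of $|\bra\xi M\ket\xi|$ over that net. Hence
\begin{align}
\Pr\{\|M\|>2u\}\leq2\cdot9^{2l}e^{-c_0du^2}.
\end{align}
Integrating this tail bound yields $\EE\|M\|^4\leq c_1l^2/d^2$, and so $\EE\tr M^4\leq c_1l^3/d^2$. By H\"older's inequality,
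\begin{align}
\EE\|M\|_1\geq\frac{(\EE\tr M^2)^{3/2}}{(\EE\tr M^4)^{1/2}}\geq c_2\frac{l^{3/2}}{d^{1/2}}.
\end{align}
Together with Equation~\eqref{Eq:reduce}, this shows that $f(X)\geq\frac{c_2}2\sqrt{l/d}\,\|X\|_1$ for all traceless hermitian $X$.

Finally, partition the compact set of isometries into finitely many measurable cells of diameter at most $\epsilon$ in operator norm. Let $p_i$ be their measures and pick a point $U_i$ in each. With $W_1,\dots,W_{d^2}$ the Weyl unitaries on $A$, define
\begin{align}
\cN(X)=\frac1{dl}\sum_{i,j}p_i\,U_i^\dagger W_j^\dagger XW_jU_i\otimes\ket{i,j}\bra{i,j}.
\end{align}
This is a channel because $\sum_jW_jU_iU_i^\dagger W_j^\dagger=dl\,\Id$, and its Kraus operators have rank at most $l$. Replacing $U$ by the chosen point of its cell changes $\|U^\dagger XU\|_1$ by at most $2\epsilon\|X\|_1$. Using the invariance of $f$, we obtain
\begin{align}
\|\cN(X)\|_1\geq f(X)-\frac{2\epsilon d}l\|X\|_1.
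\end{align}
For sufficiently small $\epsilon$, this proves the lemma with $c=c_2/4$.
\end{proof}

\end{document}
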